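# On the forecast error of recurrent neural network estimates and other least squares estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least squares estimate is fitted to the overlapping windows of a time series and is used to forecast the next value of the same series. It is shown that this forecast can be inconsistent although the $L_2$ error tends to zero, and that noise can prevent this. For independent inputs and $k$ lags, the usual error bound has to be multiplied in the worst case by $\exp(kI+O(\sqrt k))$, up to a logarithmic factor, where $I$ is a value of the Cramér transform of the noise. In nonlinear autoregression of fixed order with Gaussian or similar innovations, every least squares estimate over a bounded class forecasts at the usual rate. The results are applied to deep recurrent neural networks.

## 1 Introduction

### 1.1 Scope of this paper

Kohler and Krzyżak (2020) fit a deep recurrent neural network to a time series by least squares and state a rate of convergence for its forecast of the next observation. The first step of their proof identifies the excess forecast risk with the expected $L_2$ error. This would be correct if the estimate were evaluated at an independent point. But the window used for the forecast shares all but one of its inputs with the training data.

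This leads to the following question: *does a least squares estimate which has learned the regression function also forecast the series on which it was trained?* In their model one can avoid the question by discarding the last $k$ observations. We answer it for the estimate which uses all the data, over bounded function classes which need not be convex or smooth.

### 1.2 A forecasting problem with dependent data

Let $X_t$ $(t\in\mathbb Z)$ be i.i.d. with values in $[0,1]^d$. Let $\epsilon_t$ $(t\in\mathbb Z)$ be i.i.d. and independent of $(X_t)$, and assume that for some $\sigma>0$
$$\mathbf E e^{\lambda\epsilon_t}\le e^{\lambda^2\sigma^2/2}\qquad(\lambda\in\mathbb R).$$
Let $k\in\mathbb N$, $Z_t=(X_t,Y_t)$ and
$$Y_t=m(W_t)+\epsilon_t .$$
We consider two choices of the window $W_t$.

* **Model A.** $W_t=(X_t,\dots,X_{t-k})$.
* **Model B.** $W_t=(X_t,Z_{t-1},\dots,Z_{t-k})$, where $(Z_t)$ is stationary and $(X_t,\epsilon_t)$ is independent of $(Z_s)_{s<t}$.

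Kohler and Krzyżak study Model A with
$$m(W_t)=G(X_t,H_k(X_{t-1},\dots,X_{t-k})),\tag{1}$$
where $H_0=0$ and $H_j(x_j,\dots,x_1)=H(x_j,H_{j-1}(x_{j-1},\dots,x_1))$. Model B includes nonlinear autoregression.

An estimate $m_n$ is computed from $\mathcal D_n=(Z_1,\dots,Z_n)$, where $n\ge 2k+2$. Its *forecast error* is
$$\mathcal R(m_n)=\mathbf E|Y_{n+1}-m_n(W_{n+1})|^2-\mathbf E\epsilon_1^2=\mathbf E|m_n(W_{n+1})-m(W_{n+1})|^2 .$$
Its $L_2$ error is $\|m_n-m\|^2$, where $\|f\|^2=\int f^2\,d\mathbf P_{W_1}$.

### 1.3 A recurrent neural network which fails to forecast

Let $G=H=0$ and $\epsilon_t=0$, and let $X_t$ be uniformly distributed. Put $\delta=\min_{1\le t<n}|X_t^{(1)}-X_n^{(1)}|$ and
$$f(x_t,\dots,x_{t-k})=(v+1)_+-2v_++(v-1)_+,\qquad v=(x_{t-1}^{(1)}-X_n^{(1)})/\delta .$$
This function belongs to the network class of Kohler and Krzyżak, which is recalled in Section 2. Three neurons of the first layer compute the three terms, and the recurrent connection combines them one time step later.

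Since $f$ vanishes on all training windows, it is a least squares estimate. But $f(W_{n+1})=1$. So Theorem 1 in the arXiv version of their paper, which admits any minimizer, does not hold as stated. We will see that failures of this kind need neither vanishing noise nor a bad choice among minimizers.

### 1.4 Main results

Suppose that all functions of the class are within $B$ of $m$, and let $V$ bound its logarithmic covering number. In Model A with $N(0,\sigma^2)$ noise, Theorem 1 shows that every least squares estimate satisfies
$$\mathcal R(m_n)\le\exp\Big(\frac{kB^2}{8\sigma^2}+c\sqrt k\Big)\Big(\inf_f\|f-m\|^2+\frac Vn\Big).$$
Theorem 2 shows that the constant $B^2/(8\sigma^2)$ cannot be improved. Both theorems hold for general sub-Gaussian noise which can exceed $B/2$ in both directions. For convex classes the factor is polynomial in $k$. Corollary 1 gives the rate announced by Kohler and Krzyżak, with a smaller logarithmic factor, for their networks with a bounded output. Theorem 3 treats Model B, which requires a different argument.

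### 1.5 Discussion of related results

The distinction between predicting the observed series and predicting an independent copy is classical in linear autoregression, see Fuller and Hasza (1981), Kunitomo and Yamamoto (1985) and Ing and Wei (2003). These papers use the explicit form of the estimate. Rates for neural networks with dependent data, such as those of Kurisu, Fukami and Koike (2022) and Jiao, Wang and Yan (2024), concern the $L_2$ error.

Forecast bounds are known for uniformly stable algorithms (Mohri and Rostamizadeh (2010)) and for averaged predictors (Han, Jiang and Wu (2024)). For least squares over general classes, the closest result known to us is due to Block, Rakhlin and Shetty (2024). They bound the cumulative forecast error when the conditional law of the next covariate has a bounded density with respect to a fixed probability measure. Overlapping windows of continuous variables violate this condition.

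Our proofs borrow three ideas. Comparing the fits with and without the test point is the leave-one-out argument, see, e.g., Forster and Warmuth (2002). Random perturbations are used to stabilize an empirical minimizer by Kalai and Vempala (2005). Cyclic shifts replace exchangeability in Chernozhukov, Wüthrich and Zhu (2018).

### 1.6 Notation

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. We set $z_+=\max\{z,0\}$, $\operatorname{sgn}0=1$ and $\bar f=f-m$. Truncation to $[-\beta,\beta]$ is denoted by $T_\beta$. The $\varepsilon$-covering number of $\mathcal F$ in the empirical $L_q$ norm on $w_1,\dots,w_s$ is $\mathcal N_q(\varepsilon,\mathcal F,w_1^s)$.

Unless stated otherwise, the positive constants $c,c_1,c_2,\dots$ depend only on $B$ and the law of $\epsilon_1$, and in Model B also on $k$. The value of $c$ may change at each occurrence.

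### 1.7 Outline of the paper

Section 2 defines the estimates, Section 3 states the results, and Section 4 contains the proofs.

## 2 The least squares estimates

Let $B>0$ and $V\ge\log n$. We call $\mathcal F$ a *$(B,V)$-class* if $|f-m|\le B$ for all $f\in\mathcal F$ and
$$\log\mathcal N_2(1/n,\mathcal F,w_1^s)\le V\quad\text{for all } s \text{ and all } w_1,\dots,w_s. \tag{2}$$
For measurability we also require that every $f\in\mathcal F$ is the pointwise limit of a sequence from a fixed countable set $\mathcal F_0\subseteq\mathcal F$.

A *$\Delta$-least squares estimate* is a measurable rule which selects, for every data set, some $m_n\in\mathcal F$ with
$$\sum_{t=k+1}^n|Y_t-m_n(W_t)|^2\le\inf_{f\in\mathcal F}\sum_{t=k+1}^n|Y_t-f(W_t)|^2+\Delta .$$
The *gain* of $f$ on an observation $(w,y)$ is
$$\gamma(f,(w,y))=|y-m(w)|^2-|y-f(w)|^2=2(y-m(w))\bar f(w)-\bar f(w)^2 .$$
Thus $m_n$ maximizes $\Gamma(f)=\sum_{t=k+1}^n\gamma(f,(W_t,Y_t))$ up to $\Delta$.

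The recurrent networks of Kohler and Krzyżak have $L_1$ layers of width $K_1$ followed by $L_2$ layers of width $K_2$. They read the inputs $x_1,\dots,x_{k+1}$ of a window in chronological order. Starting from $h_0^{(L_1)}=0$, they compute
$$h_t^{(1)}=\big(A_1(1,x_t)+C_1h_{t-1}^{(L_1)}\big)_+,\qquad h_t^{(L_1+1)}=\big(A_{L_1+1}h_t^{(L_1)}+C_2h_{t-1}^{(L_1)}\big)_+,$$
and $h_t^{(l)}=(A_lh_t^{(l-1)})_+$ in all other layers. The matrices are arbitrary, and the output is a linear function of $h_{k+1}^{(L_1+L_2)}$. We denote this class by $\mathcal F(k,K_1,K_2,L_1,L_2)$.

## 3 Main results

The relevant condition on the noise is
$$\mathbf P\{\epsilon_1>B/2\}>0\quad\text{and}\quad\mathbf P\{\epsilon_1<-B/2\}>0. \tag{3}$$
Under (3) we set
$$I_\pm=\sup_{\lambda\ge0}\Big(\frac{\lambda B}2-\log\mathbf Ee^{\pm\lambda\epsilon_1}\Big),\qquad I=\max\{I_+,I_-\}.$$
The suprema are positive and are attained at finite points $\lambda_\pm>0$. For $N(0,\sigma^2)$ noise, $I=B^2/(8\sigma^2)$.

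**Theorem 1.** *In Model A let $m_n$ be a $\Delta$-least squares estimate over a $(B,V)$-class $\mathcal F$.*

*a) If (3) holds, then*
$$\mathcal R(m_n)\le e^{kI+c\sqrt k}\Big(\inf_{f\in\mathcal F}\|f-m\|^2+\frac Vn\Big)+c\Delta^2 .$$

*b) If $\mathcal F$ is convex and $\mathbf E\epsilon_1^2>0$, then this bound holds without (3) and with $ck^2$ in place of $e^{kI+c\sqrt k}$.*

**Theorem 2.** *In Model A let $m=0$ and $\mathbf E\epsilon_1^2>0$, and let $X_1$ be uniform on a set of $n^3$ points. Let $n\ge c_1$ and $M\in\{1,\dots,n\}$. In each of the two cases below there is a class $\mathcal F\ni0$ of at most $n^{4M}$ functions of the form (1), all with $|f|\le B$ and $\|f\|^2\le B^2/n$, which has the following property.*

*a) If (3) holds, then every $0$-least squares estimate satisfies*
$$\mathcal R(m_n)\ge c\cdot\min\Big\{1,\frac{Me^{kI}}{kn}\Big\}.$$

*b) If $|\epsilon_1|\le b$ a.s. for some $b<B/2$, then every $0$-least squares estimate satisfies $\mathcal R(m_n)\ge c$.*

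**Remark 1.** Assume (3) and $4\log n\le V\le n$. By the two theorems, the largest forecast error of least squares over $(B,V)$-classes containing $m$ is $\min\{1,e^{kI}V/n\}$, up to a factor $e^{O(\sqrt k)}\log n$. For $V=n^{o(1)}$ there is therefore a sharp threshold at
$$k^*=\frac{\log n}{I}.$$
For any fixed $\eta>0$, all least squares forecasts are consistent if $k\le(1-\eta)k^*$. If $k\ge(1+\eta)k^*$, there are classes for which none is. In contrast, Lemma 1 below, applied to $k+1$ i.i.d. subsamples, bounds the expected $L_2$ error by $ckV/n$.

**Remark 2.** Adding independent standard normal variables to the responses enforces (3). In the situation of Theorem 2 b), with $k$ and $M$ fixed, this lowers the forecast error from a constant to $O(\log n/n)$.

**Remark 3.** The optimization error enters bounds on the $L_2$ error as $\Delta/n$, but the term $\Delta^2$ in Theorem 1 is necessary up to a logarithm. Take $m$ and $X_1$ as in Theorem 2, and let $\mathcal F$ consist of the functions $b\cdot\mathbf 1\{x_{t-1}=a\}$, where $a$ runs through the $n^3$ points and $b=\min\{B,\Delta/(c\sqrt{\log n})\}$. With probability at least $1/2$ the inputs are distinct and no function has gain above $\Delta$. Then the choice $a=X_n$, which has gain $0$, is allowed, and its squared forecast error is $b^2$.

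In the next result, $(p,C)$-smooth means that the partial derivatives of order $\lceil p\rceil-1$ are Hölder continuous with exponent $p+1-\lceil p\rceil$ and constant $C$.

**Corollary 1.** *In Model A let $m$ be given by (1). Assume that $G$ and $H$ are $(p_G,C)$- and $(p_H,C)$-smooth and Lipschitz continuous in their last argument, and that $H$ is bounded. Let $\beta>0$ satisfy $|m|\le\beta$, and assume (3) with $B=2\beta$. Put $p=\min\{p_G,p_H\}$ and*
$$L_1=\Big\lceil c_2\,n^{\frac{d+1}{2(2p_H+d+1)}}\Big\rceil,\qquad L_2=\Big\lceil c_2\,n^{\frac{d+1}{2(2p_G+d+1)}}\Big\rceil .$$
*If the constants $K_1,K_2,c_2$ are large enough, then every $n^{-1/2}$-least squares estimate over $\{T_\beta f:f\in\mathcal F(k,K_1,K_2,L_1,L_2)\}$ satisfies*
$$\mathcal R(m_n)\le c_3(\log n)^2\,n^{-\frac{2p}{2p+d+1}} .$$
*Here the constants may depend on everything except $n$.*

**Remark 4.** We truncate at a constant level before minimizing, whereas Kohler and Krzyżak truncate at level $c\log n$ afterwards. We do not know whether their version forecasts consistently under Gaussian noise. This cannot be deduced from covering numbers and approximation errors alone, because the proof of Theorem 2 b) also applies to Gaussian noise with $B=c\log n$, even for $k=1$.

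**Theorem 3.** *In Model B assume $|m|\le B$. Assume that $\epsilon_1$ has a continuous density $\varphi$ with $0<\varphi(y)\le\kappa e^{-y^2/\kappa}$ for some $\kappa>0$. Then every $\Delta$-least squares estimate over a $(B,V)$-class $\mathcal F$ satisfies*
$$\mathcal R(m_n)\le c\Big(\inf_{f\in\mathcal F}\|f-m\|^2+\frac{V\log n}{n}+\Delta^2\Big).$$

**Remark 5.** For $\Delta=0$ this is the bound which the usual blocking argument gives for the $L_2$ error. It holds for each $n$, without averaging over time.

## 4 Proofs

### 4.1 An auxiliary result from empirical process theory

**Lemma 1.** *Let $\mathcal G$ be a class of functions bounded in absolute value by $B$ which satisfies (2) and the measurability condition of Section 2. Let $s\le 2n$. Each of the following statements holds with probability at least $1-n^{-6}$, simultaneously for all $g\in\mathcal G$.*

*a) For fixed points $u_i$ and independent copies $\xi_i$ of $\epsilon_1$,*
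$$\Big|2\sum_{i=1}^s\xi_ig(u_i)\Big|\le\frac12\sum_{i=1}^sg(u_i)^2+cV .$$

*b) For i.i.d. $U_i$, each of the numbers $\sum_{i=1}^sg(U_i)^2$ and $s\,\mathbf Eg(U_1)^2$ is at most $cV$ plus eight times the other.*

**Proof.** a) Take a $1/n$-cover $\{g_j\}$ with at most $e^V$ elements. The exponential Markov inequality gives
$$\mathbf P\Big\{\Big|2\sum_i\xi_ig_j(u_i)\Big|>\frac14\sum_ig_j(u_i)^2+x\Big\}\le2e^{-x/(8\sigma^2)} .$$
Use a union bound with $x=cV$. Replacing $g$ by the nearest $g_j$ changes the left-hand side of a) by at most $4\max_i|\xi_i|$, which is at most $c\sqrt{\log n}$ outside an event of probability $n^{-6}/2$. Finally, $\sum_i g_j(u_i)^2\le2\sum_i g(u_i)^2+2s/n^2$.

b) Let $P$ be the law of $U_1$ and $P_s$ the empirical measure. By Theorems 11.2 and 11.6 in Györfi et al. (2002), for $\alpha>0$,
$$\mathbf P\Big\{\sup_g\big(\sqrt{Pg^2}-2\sqrt{P_sg^2}\big)>\sqrt\alpha\Big\}\le3\,\mathbf E\mathcal N_2\big(\sqrt{2\alpha}/24,\mathcal G,U_1^{2s}\big)\,e^{-s\alpha/(288B^2)},$$
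$$\mathbf P\Big\{\sup_g\big(P_sg^2-3Pg^2\big)>\alpha\Big\}\le4\,\mathbf E\mathcal N_1\big(\alpha/10,\{g^2:g\in\mathcal G\},U_1^{s}\big)\,e^{-3s\alpha/(160B^2)} .$$
For $\alpha=cV/s$ with $c$ large, both covering numbers are at most $e^V$. □

We apply part a) to the functions $\bar f$. It then says that the total gain of $f$ on the $s$ observations lies in
$$\Big[-\frac32\sum_i\bar f(u_i)^2-cV,\ -\frac12\sum_i\bar f(u_i)^2+cV\Big]. \tag{4}$$

### 4.2 The probability that the noise rewards an error

**Lemma 2.** *Let $\xi$ be a vector of $K\ge1$ independent copies of $\epsilon_1$, and let $v\in[-B,B]^K$.*

*a) If (3) holds, then*
$$\mathbf P\big\{2\langle\xi,v\rangle-|v|^2\ge c_4|v|,\ |\xi|\le c_5\sqrt K\big\}\ge e^{-KI-c\sqrt K}.$$

*b) If $\mathbf E\epsilon_1^2>0$, then $\mathbf P\{2\langle\xi,v\rangle\ge c_4|v|,\ |\xi|\le c_5\sqrt K\}\ge c$.*

**Proof.** For $v=0$ use Markov's inequality. Let $v\ne0$.

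a) Put $s_j=\operatorname{sgn}v_j$ and $\eta_j=s_j\xi_j-B/2$. Define a probability measure $\tilde{\mathbf P}$ by
$$\frac{d\tilde{\mathbf P}}{d\mathbf P}=\prod_j\frac{e^{\lambda_{s_j}s_j\xi_j}}{\mathbf Ee^{\lambda_{s_j}s_j\xi_j}}=\exp\Big(\sum_jI_{s_j}+\sum_j\lambda_{s_j}\eta_j\Big).$$
Under $\tilde{\mathbf P}$ the $\eta_j$ are independent and centered. Each has one of two fixed nondegenerate laws, both with finite moments. Hence $S=\sum_j|v_j|\eta_j/|v|$ is centered, its variance is bounded below, and its fourth moment is bounded above. By Hölder's inequality,
$$2\tilde{\mathbf E}S_+=\tilde{\mathbf E}|S|\ge(\tilde{\mathbf E}S^2)^{3/2}(\tilde{\mathbf E}S^4)^{-1/2}\ge c .$$
The Paley–Zygmund inequality, applied to $S_+$, gives $\tilde{\mathbf P}\{2S\ge c_4\}\ge c_6$. By Chebyshev's inequality, for $c_5$ large the event
$$\Big\{2S\ge c_4,\ \ |\xi|\le c_5\sqrt K,\ \ \sum_j\lambda_{s_j}\eta_j\le c_5\sqrt K\Big\}$$
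has $\tilde{\mathbf P}$-probability at least $c_6/2$. Its $\mathbf P$-probability is therefore at least $(c_6/2)e^{-KI-c_5\sqrt K}$. On this event,
$$2\langle\xi,v\rangle-|v|^2=2S|v|+\sum_j|v_j|(B-|v_j|)\ge c_4|v| .$$

b) Repeat the argument with $\eta_j=s_j\xi_j$ and $\tilde{\mathbf P}=\mathbf P$. □

### 4.3 Auxiliary results for Model B

The next lemma is deterministic. It limits the total amount which maximizers of similar criteria can gain on the parts left out of them.

**Lemma 3.** *Let $J$ be a finite set, and let $T$ and $D_j$ $(j\in J)$ be real functions on $\mathcal F$. Suppose that $f_j\in\mathcal F$ maximizes $T-D_j$ up to $\Delta$. If $u\ge0$ and $\sum_{j\in J}D_j(f_i)^2\le u$ for every $i\in J$, then*
$$\sum_{j\in J}(D_j(f_j)-\Delta)_+^2\le2u .$$

**Proof.** Put $b_j=D_j(f_j)-\Delta$. After deleting indices we may assume that all $b_j$ are positive and that $J\neq\emptyset$. Add the inequality
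$$T(f_i)-D_i(f_i)\ge T(f_j)-D_i(f_j)-\Delta$$
to the one with $i$ and $j$ interchanged. This gives $b_i+b_j\le D_i(f_j)+D_j(f_i)$, and hence
$$b_i^2+b_j^2\le2D_i(f_j)^2+2D_j(f_i)^2 .$$
Summation over $(i,j)\in J^2$ yields $2|J|\sum_jb_j^2\le4|J|u$. □

In the rest of this subsection the assumptions of Theorem 3 are in force. We regard a string $r=(z_0,\dots,z_k)$, where $z_i=(x_i,y_i)$, as the observation with window $w=(x_k,z_{k-1},\dots,z_0)$ and response $y_k$. We write $\bar f(r)=\bar f(w)$ and $\pi(r)=\varphi(y_k-m(w))$. The observation at time $t$ is $R_t=(Z_{t-k},\dots,Z_t)$, and $\pi$ is the transition density of $(Z_t)$ with respect to $\mu=\mathbf P_{X_1}\otimes\text{Lebesgue}$.

Set $\mathcal Z=[0,1]^d\times[-3B,3B]$, $\varphi_0=\min_{|y|\le4B}\varphi(y)$ and $\varphi_1=\sup\varphi$. Then $\pi(r)\le\varphi_1$, and $\pi(r)\ge\varphi_0$ if $z_k\in\mathcal Z$. This implies:

**(D)** Given $(Z_s)_{s\le t}$, any $j$ consecutive variables of the series after time $t$ have a $\mu^j$-density which is at most $\varphi_1^j$ everywhere and at least $\varphi_0^j$ on $\mathcal Z^j$. The same holds unconditionally.

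We will also need strings which jump from time $i$ to time $j+1$. For $1\le s\le k$ let
$$R_{i,j,s}=(Z_{i-k+s},\dots,Z_i,Z_{j+1},\dots,Z_{j+s}),$$
and put
$$S_{i,j}(f)=\sum_{s=1}^k\bar f(R_{i,j,s})^2\,\mathbf 1\{R_{i,j,s}\in\mathcal Z^{k+1}\}.$$

**Lemma 4.** *Let $\Delta\le1$ and $\rho=\inf_{f\in\mathcal F}\|\bar f\|^2+V(\log n)/n$. Then*
$$\frac1n\sum_{t=k+1}^n\bar m_n(W_t)^2+\frac1{n^2}\sum_{i,j=1}^{2n}S_{i,j}(m_n)\le c\rho$$
*holds with probability at least $1-c/n$, and also in expectation.*

**Proof.** By (D), the Markov chain $(Z_{t-k+1},\dots,Z_t)$ satisfies Doeblin's condition in $k$ steps, so it is uniformly geometrically ergodic. Hence there is $\ell=\lceil c\log n\rceil$ with the following property. For any set of at most $4n$ times $t$ with mutual distances at least $\ell$, the joint law of the blocks $(Z_{t-k},\dots,Z_{t+k})$ is within $n^{-6}$ of the product of their laws in total variation.

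Split $\{k+1,\dots,n\}$ into residue classes modulo $\ell$, and apply Lemma 1 to each class. Summing (4) over the classes and using $\Gamma(m_n)\ge\Gamma(f)-1$, we get for all $f\in\mathcal F$
$$\sum_t\bar m_n(W_t)^2\le3\sum_t\bar f(W_t)^2+c\ell V\le24n\|\bar f\|^2+c\ell V .$$
This bounds the first term. The other inequality of Lemma 1 b) then gives $\|\bar m_n\|^2\le c\rho$.

The pairs with $|i-j|<\ell$ contribute at most $c\ell/n$ to the second term. Now fix $s$ and $h$ with $|h|\ge\ell$, and consider the pairs $(i,i+h)$. Say that two of them conflict if an entry of one is at distance less than $\ell$ from an entry of the other. Each pair has fewer than $6\ell$ conflicts, so the pairs can be split into $6\ell$ classes without conflicts.

Within a class, the strings $R_{i,i+h,s}$ are i.i.d. up to total variation distance $n^{-6}$, each consisting of two independent stationary pieces. By (D), the law of such a string is at most $c\,\mathbf P_{R_1}$ on $\mathcal Z^{k+1}$. Apply Lemma 1 b) to the functions $\bar f\,\mathbf 1_{\mathcal Z^{k+1}}$ and sum over the classes, $h$ and $s$. We obtain
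$$\sum_{i,j=1}^{2n}S_{i,j}(f)\le cn^2\|\bar f\|^2+cn\ell V\quad\text{for all }f\in\mathcal F,$$
and we take $f=m_n$.

We have excluded $O(n\ell)$ events of probability $O(n^{-6})$. The bound in expectation follows because the left-hand side of the assertion is bounded by a constant. □

### 4.4 Proof of Theorem 1

*In the first step* we close the series to a circle. For $t=1,\dots,n+1$ let $W_t^\circ=(X_t,\dots,X_{t-k})$, where the indices are reduced modulo $n+1$ to $\{1,\dots,n+1\}$. Then $W_t^\circ=W_t$ for $t>k$.

Let $J=\{1,\dots,k,n+1\}$ and $K=k+1$. Let $\xi=(\xi_t)_{t\in J}$ consist of new copies of $\epsilon_1$, independent of each other and of everything else. Put $Y_t^\circ=m(W_t^\circ)+\xi_t$ for $t\in J$ and $Y_t^\circ=Y_t$ otherwise. The law of the sample $(W_t^\circ,Y_t^\circ)_{t=1}^{n+1}$ is invariant under cyclic shifts. The total gain on this sample is $\Gamma+\Gamma_J$, where $\Gamma_J$ is the gain on the indices in $J$.

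Fix $\delta\in(0,1)$ and an enumeration of $\mathcal F_0$. Let $g$ be the first element of $\mathcal F_0$ which maximizes $\Gamma+\Gamma_J$ over $\mathcal F$ up to $\delta$. Put
$$v=(\bar m_n(W_t^\circ))_{t\in J},\qquad v'=(\bar g(W_t^\circ))_{t\in J}.$$
Cyclic shifts of the sample do not change $g$, so $\mathbf E\bar g(W_t^\circ)^2$ does not depend on $t$. By (4), applied conditionally on the inputs, with probability at least $1-n^{-6}$ we have
$$\sum_t\bar g(W_t^\circ)^2\le3\sum_t\bar f(W_t^\circ)^2+cV\quad\text{for all } f\in\mathcal F.$$
Therefore
$$\mathbf E|v'|^2\le cK\Big(\inf_{f\in\mathcal F}\|\bar f\|^2+\frac Vn\Big). \tag{5}$$

*In the second step* we prove a). We have $\Gamma(m_n)\ge\Gamma(g)-\Delta$ and $\Gamma(g)+\Gamma_J(g)\ge\Gamma(m_n)+\Gamma_J(m_n)-\delta$. Hence
$$2|\xi||v'|\ge\Gamma_J(g)\ge\Gamma_J(m_n)-\Delta-\delta=2\langle\xi,v\rangle-|v|^2-\Delta-\delta .$$
On the event of Lemma 2 a) this implies $(c_4|v|-\Delta-\delta)_+^2\le cK|v'|^2$. The vector $v$ is independent of $\xi$, so the lemma can be applied conditionally on $v$. It gives
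$$\mathbf E(c_4|v|-\Delta-\delta)_+^2\le cKe^{KI+c\sqrt K}\,\mathbf E|v'|^2 .$$
Insert (5) and let $\delta\to0$. Since $|\bar m_n(W_{n+1})|\le|v|$, assertion a) follows.

*In the third step* we prove b). Let $\vartheta=\sqrt\delta$ and $g_\vartheta=(1-\vartheta)g+\vartheta m_n\in\mathcal F$. As $\Gamma$ is concave, $\Gamma(g_\vartheta)\ge\Gamma(g)-\vartheta\Delta$. The choice of $g$ thus implies
$$\vartheta\Delta+\delta\ge\Gamma_J(g_\vartheta)-\Gamma_J(g)=2\vartheta\langle\xi-v',v-v'\rangle-\vartheta^2|v-v'|^2 .$$
Dividing by $\vartheta$ and expanding the inner product, we get
$$2\langle\xi,v\rangle\le2\big(|\xi|+B\sqrt K\big)|v'|+\Delta+\delta',\qquad\delta'=\sqrt\delta\,(1+4KB^2).$$
Lemma 2 b) now gives $\mathbf E(c_4|v|-\Delta-\delta')_+^2\le cK\,\mathbf E|v'|^2$, and we conclude as in the second step. □

### 4.5 Proof of Corollary 1

Let $\mathcal F$ be the truncated class. Lemmas 3 b), 5 and 6 in Kohler and Krzyżak (2020) are deterministic and are not affected by the example in Section 1.3. For large $n$ they give
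$$\inf_{f\in\mathcal F}\sup_w|f(w)-m(w)|\le c\max\big\{L_1^{-2p_H/(d+1)},L_2^{-2p_G/(d+1)}\big\}\le cn^{-p/(2p+d+1)}$$
and
$$\log\mathcal N_2(1/n,\mathcal F,w_1^s)\le ck\max\{L_1,L_2\}^2\max\{K_1,K_2\}^2(\log n)^2 .$$
Here we have used that $T_\beta$ is 1-Lipschitz and $T_\beta m=m$. The networks with rational weights serve as $\mathcal F_0$. Apply Theorem 1 a) with $B=2\beta$, $\Delta=n^{-1/2}$ and $V=c(\log n)^2n^{(d+1)/(2p+d+1)}$. □

### 4.6 Proof of Theorem 2

Each function of the class reacts to a few input values, first weakly and then strongly for $k$ steps. The strong reaction is almost always penalized, except when the input value is $X_n$.

*In the first step* we define the class. In case a) we assume $I=I_+$; otherwise we change the signs of the noise and of all functions. Fix $\tau\in(0,B]$ with $p_0=\mathbf P\{\epsilon_1>\tau\}>0$. Let $E$ consist of $\lfloor qn^3\rfloor$ of the $n^3$ possible input values, where $q\in(0,1]$ is chosen below. For $A\subseteq E$ with $|A|\le M$ define $f_A$ by (1) with
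$$H(x,z)=\max\{z,\mathbf 1_A(x)\},\qquad G(x,z)=\max\{Bz,\tau\mathbf 1_A(x)\}.$$
Thus $f_A(W_t)=B$ if one of $X_{t-1},\dots,X_{t-k}$ lies in $A$, and $f_A(W_t)=\tau\mathbf 1_A(X_t)$ otherwise. There are at most $(n^3+1)^M\le n^{4M}$ such functions, and $\|f_A\|^2\le B^2(k+1)M/n^3\le B^2/n$.

*In the second step* we decompose the gain. Split $\{1\le t\le n:X_t\in A\}$ into *clusters*, that is, maximal groups whose successive elements differ by at most $k$. For a cluster with first element $s$ and last element $s'$ put $t=\min\{s'+k,n\}$. The intervals $[s,t]$ of different clusters are disjoint, and $\Gamma(f_A)$ is the sum over all clusters of
$$\Gamma_{s,t}=\mathbf 1\{s>k\}(2\tau\epsilon_s-\tau^2)+\sum_{i=\max\{s,k\}+1}^t(2B\epsilon_i-B^2).$$
Let $\omega_{s,t}=M$ if $s\le k$ or $t=n$, and $\omega_{s,t}=t-s+1$ otherwise. Set
$$Q=\sum_{s=1}^{n-1}\ \sum_{t=\min\{s+k,n\}}^n\omega_{s,t}\,\mathbf 1\{X_s\in E,\ \Gamma_{s,t}\ge0\}.$$
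Consider the event
$$\Omega=\{X_1,\dots,X_n\text{ are distinct},\ X_n\in E,\ \epsilon_n>\tau,\ Q<M\}.$$

Let $\Omega$ occur and let $f_A$ maximize $\Gamma$. Every cluster has nonnegative gain, since otherwise its input values could be removed from $A$. Suppose $X_n\notin A$. Because $Q<M$, no cluster has $s\le k$ or $t=n$, and the clusters contain fewer than $M$ elements in total. Keep only their input values and add $X_n$. The resulting set has at most $M$ elements, and it has the additional cluster $\{n\}$ with gain $2\tau\epsilon_n-\tau^2>0$. This contradicts maximality.

So on $\Omega$ every least squares estimate has $X_n\in A$, and its forecast is $B$. Hence $\mathcal R(m_n)\ge B^2\,\mathbf P(\Omega)$.

*In the third step* we bound $\mathbf P(\Omega)$. Consider case a). If the sum in $\Gamma_{s,t}$ has $l$ terms, then
$$\mathbf P\{\Gamma_{s,t}\ge0\}\le\mathbf Ee^{\lambda_+\Gamma_{s,t}/(2B)}\le ce^{-lI}.$$
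We have $l\ge s$ if $s\le k$, $l=n-s$ if $s>k$ and $t=n$, and $l=t-s\ge k$ otherwise. Consequently
$$\mathbf EQ\le cq\Big(M\sum_{s\ge1}\sum_{l\ge s}e^{-lI}+M\sum_{l\ge1}e^{-lI}+n\sum_{l\ge k}(l+1)e^{-lI}\Big)\le cq\big(M+nke^{-kI}\big).$$
Choose $q=c_7\min\{1,Me^{kI}/(kn)\}$ with $c_7$ so small that $\mathbf P\{Q\ge M\}\le p_0/4$.

The pair $(Q,\epsilon_n)$ is independent of $X_n$. Given $X_n$, two inputs coincide with probability at most $1/n$. Also $q\ge c/n$, so $\mathbf P\{X_n\in E\}\ge q/2$ for large $n$. Thus $\mathbf P(\Omega)\ge qp_0/4$ for large $n$, which proves a).

In case b) take $q=1$ and $\tau$ so small that $2\tau b<B(B-2b)$. Then $\Gamma_{s,t}<0$ in every term of $Q$. Hence $Q=0$ and $\mathbf P(\Omega)\ge p_0-1/n$. For Gaussian noise and $B=c\log n$, the same argument works on the event $\{\max_{t\le n}|\epsilon_t|\le B/4\}$, whose probability tends to one. This proves the claim in Remark 4. □

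### 4.7 Proof of Theorem 3

The proof of Theorem 1 does not apply here. Closing the circle would turn $Y_1,\dots,Y_k$ into responses, and their noise is not independent of $m_n$. We therefore keep the beginning of the series fixed and rotate only the remainder.

Since $\mathcal R(m_n)\le B^2$, we may assume that $\Delta\le1$ and that $n$ is large. Let $\rho$ be as in Lemma 4, and put $u=c_8n\rho$, where $c_8$ is chosen in the third step.

*In the first step* we compare the estimates obtained from different rotations. Fix an integer $a\in[n/4,n/2]$ and put $N=n+k-a$. For a sequence $z=(z_1,\dots,z_{n+k})$ let
$$\theta z=(z_1,\dots,z_a,\ z_{a+2},\dots,z_{n+k},z_{a+1}),$$
so that $\theta^Nz=z$. Form the strings $R_t$ and $R_{i,j,s}$ from $z$ as in Section 4.3. We distinguish:

* the *head strings* $R_t$ with $k<t\le a$;
* the *ring strings* $R_t$ with $a+k<t\le n+k$, together with $R_{n+k,a,s}$ for $1\le s\le k$.

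The ring strings are the $N$ strings of cyclically consecutive entries of $(z_{a+1},\dots,z_{n+k})$. So $\theta$ permutes them, and it fixes the head strings. Hence the total gain $T(f)$ on the head and ring strings is the same for all $\theta^jz$.

The gain on the training data $z_1,\dots,z_n$ equals $T(f)-D(f,z)$, where
$$D(f,z)=\sum_{s=1}^k\big(\gamma(f,R_{n+s})+\gamma(f,R_{n+k,a,s})-\gamma(f,R_{a+s})\big). \tag{6}$$
Let $f_z$ be the estimate computed from $z_1,\dots,z_n$. Call $z$ *regular* if $z_t\in\mathcal Z$ for $a-k<t\le a+k$ and for $t>n$. Define
$$U(z)=\sum_{j=0}^{N-1}D(f_z,\theta^jz)^2\,\mathbf 1\{\theta^jz\text{ regular}\},$$
$$\Psi_a(z)=(D(f_z,z)-\Delta)_+^2\,\mathbf 1\{z\text{ regular},\ U(z)\le u\}.$$
Apply Lemma 3 with $D_j=D(\cdot,\theta^jz)$ and $f_j=f_{\theta^jz}$, where $J$ consists of those $j\in\{0,\dots,N-1\}$ for which $\theta^jz$ is regular and $U(\theta^jz)\le u$. This gives
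$$\sum_{j=0}^{N-1}\Psi_a(\theta^jz)\le2u\quad\text{for every }z. \tag{7}$$

*In the second step* we show that $Z=(Z_1,\dots,Z_{n+k})$ satisfies
$$\mathbf E\Psi_a(Z)\le cu/n. \tag{8}$$
The $\mu^{n+k}$-density of $Z$ is the density of $(Z_1,\dots,Z_k)$ multiplied by $\prod_{t=k+1}^{n+k}\pi(R_t)$. Define a measure $\nu$ by replacing the $k$ factors $\pi(R_{a+s})$ by $\pi(R_{n+k,a,s})$. The product then runs over the head and ring strings, so $\nu$ is invariant under $\theta$.

The new factors are bounded by $\varphi^*(y_{a+s})$, where $\varphi^*(y)=\sup_{|b|\le B}\varphi(y-b)$ is integrable. Using this bound and integrating out $z_{n+k},z_{n+k-1},\dots$ in turn, we see that $\nu$ has total mass at most $(\int\varphi^*)^k$. On regular sequences, $d\mathbf P_Z/d\nu\le(\varphi_1/\varphi_0)^k$. By (7),
$$\mathbf E\Psi_a(Z)\le c\int\Psi_a\,d\nu=\frac cN\int\sum_{j=0}^{N-1}\Psi_a\circ\theta^j\,d\nu\le\frac{cu}n .$$

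*In the third step* we show that $U(Z)\le u$ for many values of $a$. For a regular sequence, all strings in (6) have their response in $[-3B,3B]$. On such strings,
$$|\gamma(f,r)|\le9B|\bar f(r)|. \tag{9}$$
Let $\theta^jZ$ be regular. Of the $3k$ strings in $D(\cdot,\theta^jZ)$, $2k$ are ring strings, and each ring string occurs in this way for at most $2k$ values of $j$. If $a+j\le n-k$, the other $k$ strings are $R_{a,a+j,s}$ $(1\le s\le k)$, and they lie in $\mathcal Z^{k+1}$.

There are fewer than $2k$ remaining values of $j$, and only $2k$ ring strings are not training observations. For these we use $|\bar m_n|\le B$. It follows that
$$U(Z)\le\bar U_a:=c\Big(1+\sum_{t=k+1}^n\bar m_n(W_t)^2+\sum_{j=a}^{n-k}S_{a,j}(m_n)\Big).$$
Call $a$ *good* if $Z_t\in\mathcal Z$ for $a-k<t\le a+k$, and $\bar U_a\le u$. This property depends only on $\mathcal D_n$.

Consider values of $a$ which are $2k$ apart. By (D), each satisfies the first condition with conditional probability at least $(6B\varphi_0)^{2k}$, given the series up to time $a-k$. By comparison with a binomial variable, at least $2c_9n$ values of $a$ satisfy it, outside an event of probability $c/n$.

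By Lemma 4, $\sum_a\bar U_a\le cn^2\rho$ outside an event of probability $c/n$. If $c_8$ is large, then at most $c_9n$ values of $a$ violate the second condition. So the event $\Omega$ that there are at least $c_9n$ good values satisfies $\mathbf P(\Omega)\ge1-c/n$.

*In the fourth step* we bound the forecast error. Let
$$F=\big\{\epsilon_t\cdot\operatorname{sgn}\bar m_n(W_t)\in[B,2B]\ \text{ for }t=n+1,\dots,n+k\big\}.$$
Successive conditioning gives $\mathbf P(F\mid\mathcal D_n,X_{n+1})\ge(B\varphi_0)^k$. On $F$ we have $Z_t\in\mathcal Z$ and $\gamma(m_n,R_t)\ge B|\bar m_n(W_t)|$ for $n<t\le n+k$.

Suppose that $F$ occurs and $a$ is good. Then $Z$ is regular and $U(Z)\le u$, so $D(m_n,Z)\le\Psi_a(Z)^{1/2}+\Delta$. Moreover, $B|\bar m_n(W_{n+1})|\le\sum_{s=1}^k\gamma(m_n,R_{n+s})$. Together with (6) and (9) this yields
$$\bar m_n(W_{n+1})^2\le c\Big(\Psi_a(Z)+\Delta^2+S_{n+k,a}(m_n)+\sum_{s=1}^k\bar m_n(W_{a+s})^2\Big).$$
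Sum this over the good values of $a$ on $F\cap\Omega$ and take expectations. Using the lower bound on the conditional probability of $F$, we obtain
$$\mathbf E\big[\bar m_n(W_{n+1})^2\mathbf 1_\Omega\big]\le\frac cn\sum_{n/4\le a\le n/2}\mathbf E\Big[\Psi_a(Z)+\Delta^2+S_{n+k,a}(m_n)+\sum_{s=1}^k\bar m_n(W_{a+s})^2\Big].$$
By (8) and Lemma 4, the first and the last term contribute at most $c\rho$.

For the third term, let $i\ge n+k$. The first piece of $R_{i,a,s}$ lies after time $n$, and its second piece is determined by $\mathcal D_n$. So (D), applied conditionally on $\mathcal D_n$, gives $\mathbf ES_{n+k,a}(m_n)\le c\,\mathbf ES_{i,a}(m_n)$. Averaging over $i=n+k,\dots,2n$ and using Lemma 4 once more, we get
$$\frac1n\sum_a\mathbf ES_{n+k,a}(m_n)\le\frac c{n^2}\sum_{i,j=1}^{2n}\mathbf ES_{i,j}(m_n)\le c\rho .$$
The complement of $\Omega$ contributes at most $cB^2/n$ to the forecast error. Hence $\mathcal R(m_n)\le c(\rho+\Delta^2)$. □
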